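# One Hidden Layer Generates Every Output Distribution of a Feedforward Neural Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether depth can be detected in the output distribution of a Leaky ReLU network with uniform input on $[0,1]^d$. We prove that it cannot. For any depth and any output dimension, a network with one hidden layer and the same input has exactly the same output distribution. The width that we use is linear in the size of a triangulation of the linear regions, and this order is optimal. For a scalar output without atoms, the shallow network can also be taken arbitrarily close to the deep one in $L^2$. For Gaussian input, or uniform input on a ball, one hidden layer does not suffice.

**Keywords:** neural network, output distribution, depth, volume preserving maps of polytopes

**MSC codes:** 68T07, 60E05, 52B11, 41A30

## 1 Introduction

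A generative model is judged by the distribution of its output, and very different functions can give the same distribution. Abbas-Turki et al. (2023) compute this distribution for a scalar Leaky ReLU network whose input is uniform on a $d$-polytope. The cumulative distribution function is piecewise polynomial of degree at most $d$, a bound in which the number of layers does not appear. Kofnov et al. (2025) carry such computations over to more general inputs. We ask whether the number of layers matters at all: is some distribution generated by a deep network and by no shallow one?

For functions, depth does matter. One hidden layer cannot compute $\max\{0,x_1,x_2\}$ (Mukherjee and Basu (2017)), because a shallow network bends along entire hyperplanes. Every continuous piecewise affine function can be computed with logarithmically many hidden layers (Arora et al. (2018)), and the recent preprint of Brunck et al. (2026) lowers this number to two. Arguments that preserve the function cannot go further.

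For distributions, most results are approximate, for example Bailey and Telgarsky (2018) and Perekrestenko et al. (2021). The closest exact result that we know is in the latter paper: one hidden layer generates every distribution arising from one input and one output. In that case every network is already shallow as a function. In higher dimensions, Henriques and Pak (2004) construct volume preserving piecewise affine maps between polytopes, but do not require them to bend along entire hyperplanes.

We show that one hidden layer suffices for all input and output dimensions, with no error and no additional input. More precisely, every network $G$ on the cube admits a shallow volume preserving map $\Psi$ of the cube such that $G\circ\Psi$ is shallow. For scalar outputs we also strengthen the $L^2$ form of universal approximation (Leshno et al. (1993)): a network without atoms is a limit of shallow networks that all have exactly its distribution.

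The construction sweeps the cube by hyperplanes that do not cross. Each slice produces a part of the target distribution, and a corner of the cube, set aside in advance, produces exactly what is left. The slices use the classical staircase triangulation of a prism. Reserving a corner is in the spirit of the absorbing method of Rödl et al. (2006). The lower bound uses the sawtooth functions of Montúfar et al. (2014) and Telgarsky (2016).

Section 2 states the results. Section 3 constructs $\Psi$, and Section 4 treats $L^2$ approximation. Section 5 proves the negative results. Section 6 gives an explicit example, and Appendix A contains two facts about triangulations.

## 2 Output distribution of shallow networks

The activation is $a(z):=a_+\max\{z,0\}+a_-\min\{z,0\}$, where $a_+>0$, $a_-\ge0$ and $a_+\ne a_-$. It acts on vectors coordinatewise. A network $G_L:\mathbb R^d\to\mathbb R^k$ with hidden widths $d_1,\dots,d_{L-1}$ is given by

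$$G_0(x):=x,\qquad G_l:=a(W_lG_{l-1}+b_l)\quad(1\le l<L),\qquad G_L:=W_LG_{L-1}+b_L .$$

**Definition 2.1** A map $H$ is *shallow with $n$ creases* on a set if, on that set,

$$H=A+\sum_{i=1}^n c_i\,\ell_i^+, \tag{2.1}$$

where $A$ is an affine map, the $c_i$ are vectors, the $\ell_i$ are nonconstant affine functions, and $z^+:=\max\{z,0\}$. The creases are the hyperplanes $\{\ell_i=0\}$.

A network with one hidden layer of width $n$ is shallow with at most $n$ creases. Conversely, on a bounded set, (2.1) is a network with one hidden layer of width $n+d$. Indeed $z^+=(a(z)-a_-z)/(a_+-a_-)$, and $d$ neurons with large biases supply all affine terms.

**Assumption 2.1** *$D_0$ is any $d$-polytope. $D$ is a $d$-polytope with a simple vertex, that is, a vertex lying on exactly $d$ facets. The random vectors $Z_0$ and $Z$ are uniform on $D_0$ and $D$.*

The main case is $D=D_0=[0,1]^d$.

**Theorem 2.1** *Under Assumption 2.1, for every network $G_L$ there is a shallow map $H$ such that $H(Z)$ and $G_L(Z_0)$ have the same distribution. One can take $H=G_L\circ\Psi$, where $\Psi:D\to D_0$ is shallow and $\Psi(Z)$ is uniform on $D_0$. No two creases of $H$ meet in the interior of $D$, and their number is at most*

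$$C(D,D_0)\prod_{l=1}^{L-1}\bigl(2(d_l+d+1)\bigr)^d. \tag{2.2}$$

**Proof.** Apply Theorem 3.1 to the triangulation given by Property A.1. □

**Theorem 2.2** *Let $Z$ be uniform on $[0,1]^d$, and let $G$ be a scalar network such that $G(Z)$ has no atoms. For every $\varepsilon>0$ there is a shallow $H$ such that $H(Z)$ has the distribution of $G(Z)$ and $E|H(Z)-G(Z)|^2<\varepsilon$.*

**Theorem 2.3** (i) *Let $L\ge3$, $d_1,\dots,d_{L-2}\ge d+1$ and $d_{L-1}\ge3$, and let $Z$ be uniform on $[0,1]^d$. There is a network $G:\mathbb R^d\to\mathbb R^3$ with these widths and the following property. Let $X$ have a density that is positive on an open convex set, of any dimension, and zero elsewhere. If $H$ is shallow and $H(X)$ is distributed as $G(Z)$, then the number of creases of $H$ is at least*

$$2^{-d}\prod_{l=1}^{L-2}\Bigl(\frac{d_l}{2d}\Bigr)^d. \tag{2.3}$$

(ii) *Let $d\ge2$, and let $X$ be standard Gaussian in $\mathbb R^d$ or uniform on a ball in $\mathbb R^d$. There is a network $G$ with two hidden layers such that $H(X)$ is distributed as $G(X)$ for no shallow $H$.*

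These two theorems are proved in Sections 4 and 5.

**Remark 2.1** Fix $d$, $L$ and the last hidden width. Then (2.2) and (2.3) agree up to a constant factor, for all values of the other widths allowed in Theorem 2.3. Giving the shallow network more inputs does not improve the order.

**Remark 2.2** Theorem 3.1 applies to every continuous piecewise affine map. It therefore also covers other piecewise affine activations, skip connections and max pooling.

**Remark 2.3** The constant in (2.2) is explicit but grows very fast with $d$. We do not know whether the simple vertex of $D$ is needed. No such condition is placed on $D_0$, so every distribution considered by Abbas-Turki et al. (2023) is generated by one hidden layer from the cube of the same dimension.

## 3 Folding of polytopes

Section 3.1 constructs shallow maps on slices of an orthant. Section 3.2 passes from the orthant to a polytope. The image of a measure $\nu$ under $\Phi$ is written $\Phi_*\nu$, and the total mass of $\nu$ is written $|\nu|$.

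### 3.1 Staircases and mixtures

**Notation 3.1** (i) Let $K:=[0,\infty)^d$ and $h(x):=x_1+\dots+x_d$. For $t>t'\ge0$, the *shell* $R(t,t')$ is $\{x\in K: t'\le h(x)\le t\}$.

(ii) For $s\in(0,\infty)^d$, let

$$\ell_s(x):=1-\sum_i x_i/s_i,\qquad S(s):=K\cap\{\ell_s\ge0\},\qquad B(s):=K\cap\{\ell_s=0\}.$$

The simplex $B(s)$ has vertices $s_1e_1,\dots,s_de_d$. A number $t$ in place of $s$ stands for $(t,\dots,t)$.

(iii) A *staircase* is a sequence $s^0,\dots,s^n$ in $(0,\infty)^d$ in which each vector arises from the preceding one by strictly decreasing one coordinate. Its $j$-th *step* $\sigma_j$ is the closure of $S(s^{j-1})\setminus S(s^j)$. This is a $d$-simplex, whose vertices are those of $B(s^{j-1})$ and the new vertex of $B(s^j)$. The *tip* of the staircase is $\sigma_{n+1}:=S(s^n)$.

**Lemma 3.1** *Let $\Phi$ be continuous on $S(s^0)$ and equal to an affine map $A_j$ on $\sigma_j$, for $1\le j\le n+1$. Then $\Phi=A_1+\sum_{j=1}^nc_j\ell_{s^j}^+$ for some vectors $c_j$. These creases do not meet in the interior of $K$.*

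**Proof.** The maps $A_j$ and $A_{j+1}$ agree on $B(s^j)$, so $A_{j+1}-A_j=c_j\ell_{s^j}$. On $\sigma_i$ we have $\ell_{s^j}\ge0$ for $j<i$ and $\ell_{s^j}\le0$ for $j\ge i$. The formula therefore telescopes to $A_i$ there. Finally, $\ell_{s^0}>\ell_{s^1}>\dots>\ell_{s^n}$ in the interior of $K$. □

**Definition 3.1** (i) A *block* $T$ is a multiset of $d+1$ points of $\mathbb R^k$. An affine map from a $d$-simplex *covers* $T$ if the images of the vertices form the multiset $T$. The image of the uniform distribution under such a map depends only on $T$ and is denoted by $U_T$.

(ii) A *port* of $T$ is an ordered list obtained by omitting one entry of $T$. Two blocks are *adjacent* if they have a common port. A map *has port $(p_1,\dots,p_d)$ at $t$* if it is affine on $B(t)$ and sends each $te_i$ to $p_i$.

(iii) A *connected mixture* of size $N$ is a measure written as $\sum_Tw_TU_T$, with all $w_T>0$, over $N$ blocks whose adjacency graph is connected. Its ports are the ports of its blocks.

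For $k=1$, the densities of the $U_T$ are the B-splines of Curry and Schoenberg (1966). For $k=d$, we identify a $d$-simplex with the block of its vertices, and $U_T$ is then uniform on $T$.

**Lemma 3.2** *Let $P,P'$ be ports of a block $T$, and let $t>t'>0$. There are a staircase from $t$ to $t'$ with at most $4d$ steps and a continuous map on $R(t,t')$ that covers $T$ on every step, has port $P$ at $t$, and has port $P'$ at $t'$.*

**Proof.** Regard repeated entries of $T$ as distinct. Let *move $i$* exchange the $i$-th entry of a port with the omitted entry.

Starting from $P$, perform each move twice in succession, which returns to $P$. Then correct the positions $i=1,\dots,d$ in order. If the entry wanted at position $i$ is the omitted one, perform move $i$. If it is at a position $j>i$, perform move $j$ and then move $i$. This reaches $P'$ in at most $4d$ moves in all, and each move $i$ occurs some number $n_i\ge2$ of times.

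Start with $s=(t,\dots,t)$, and decrease $s_i$ by $(t-t')/n_i$ at each occurrence of move $i$. On the resulting step, send the vertices of the old $B(s)$ to the current port and the new vertex to the omitted entry. Extend affinely. The new $B(s)$ is then sent to the next port, so these maps fit together continuously. □

**Lemma 3.3** *Let $\nu$ be a connected mixture of size $N$ with a port $P$, and let $R=R(t,t')$ with $t>t'\ge0$. There is a continuous map $\Phi$ on $R$ with the following properties.*

(i) *$R$ is the union of at most $8dN$ cells, namely the steps of a staircase starting at $t$, together with its tip if $t'=0$. On each cell $\Phi$ covers a block of $\nu$, and every block is covered.*

(ii) *$\Phi$ has port $P$ at $t$, and also at $t'$ if $t'>0$.*

(iii) *$\Phi_*(\mathrm{vol}|_R)=\mathrm{vol}(R)\,\nu/|\nu|$.*

**Proof.** Walk around a spanning tree of the adjacency graph, starting from a block with port $P$. This gives blocks $T_1,\dots,T_q$, with $q=2N-1$ and $T_q=T_1$, among which every block occurs. Let $P_0=P_q=P$, and for $0<i<q$ let $P_i$ be a common port of $T_i$ and $T_{i+1}$.

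Sharing each weight among the occurrences of its block gives $\nu=\sum_iw_iU_{T_i}$ with $w_i>0$. Divide $R$ into $q$ consecutive shells, numbered from the outside, of volumes $\mathrm{vol}(R)w_i/|\nu|$. On the $i$-th shell apply Lemma 3.2 to $T_i,P_{i-1},P_i$. If $t'=0$, the last shell is a simplex. There we use instead the affine map with port $P_{q-1}$ that sends the origin to the omitted entry of $T_q$.

All cells of the $i$-th shell cover $T_i$. The image of the volume on this shell is therefore its volume times $U_{T_i}$, which gives (iii). □

### 3.2 A shallow volume preserving map

If $D$ is a simplex, Lemmas 3.1 and 3.3 already give the map $\Psi$. A cube of dimension at least four cannot be cut into simplices in this way (Property A.2). We therefore apply Lemma 3.3 to a shell that protrudes from $D$, and keep only the mass coming from inside $D$. The next lemma shows that the mass still to be produced remains a connected mixture.

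**Lemma 3.4** *Let $T\subset\mathbb R^d$ be a $d$-simplex, let $Q$ be its intersection with $m$ closed halfspaces, and let $c>1$. Then $cU_T-U_T|_Q$ is a connected mixture of at most $2^{dm+1}$ $d$-simplices contained in $T$, one of which is $T$.*

**Proof.** Suppose that an affine function $\ell$ has strictly opposite signs at two vertices $u,v$ of a simplex. Replacing either $u$ or $v$ by the zero of $\ell$ on $[u,v]$ splits the simplex into two children. Each child is adjacent to its parent and has one more vertex on $\{\ell=0\}$. After at most $d$ generations, $\ell$ changes sign on no piece.

Do this for the $m$ halfspaces in turn. We obtain a binary tree with root $T$ and depth at most $dm$. Each leaf lies in $Q$ or meets $Q$ in a null set. Choose $\eta>0$ with $\eta dm<c-1$. Almost everywhere on $T$,

$$c-\mathbf 1_Q=\sum_{T'\text{ inner node}}\eta\,\mathbf 1_{T'}+\sum_{T'\text{ leaf}}\bigl(c-\mathbf 1_{\{T'\subset Q\}}-\eta\,\mathrm{depth}(T')\bigr)\mathbf 1_{T'} .$$

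All coefficients are positive, and the tree connects all its nodes. □

**Theorem 3.1** *Under Assumption 2.1, let $\mathcal T$ be a triangulation of $D_0$ with $M$ simplices of dimension $d$. There is a continuous map $\Psi:D\to D_0$ such that $\Psi(Z)$ is uniform on $D_0$, and such that $G\circ\Psi$ is shallow for every $G$ that is affine on each simplex of $\mathcal T$. In particular $\Psi$ is shallow. The creases do not depend on $G$, do not meet in the interior of $D$, and number at most $C(D)M$.*

**Proof.** Choose affine coordinates in which the simple vertex is the origin and $D$ coincides with $K$ near it. After scaling,

$$S(1)\subset D\subset S(t_0)$$

for an integer $t_0\ge2$. Put $r:=t_0^d$, and choose $t_0>t_1>\dots>t_r=1$ so that the shells $R(t_j,t_{j+1})$ have equal volumes. Each of these volumes is less than $\mathrm{vol}\,S(1)=1/d!$. Let $m$ be the number of facets of $D$.

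Let $\nu_0$ be the uniform measure on $D_0$ of total mass $\mathrm{vol}(D)$. Any two $d$-simplices of $\mathcal T$ are joined by a chain with common facets, as one sees by following a generic segment. Hence $\nu_0$ is a connected mixture of size $N_0=M$. Fix one of its ports $P$.

We define $\Psi$ shell by shell, starting with port $P$ at $t_0$. The induction hypothesis is that $\Psi$ has port $P$ at $t_j$, and that

$$\nu_j:=\nu_0-\Psi_*\bigl(\mathrm{vol}|_{D\cap\{h\ge t_j\}}\bigr) \tag{3.1}$$

is a connected mixture with port $P$, whose $N_j$ blocks are $d$-simplices, each contained in a simplex of $\mathcal T$.

Let $j<r$ and $R:=R(t_j,t_{j+1})$. Define $\Psi$ on $R$ by applying Lemma 3.3 to $\nu_j$ and $P$. Since

$$|\nu_j|=\mathrm{vol}(D\cap S(t_j))\ge1/d!>\mathrm{vol}(R),$$

the number $c:=|\nu_j|/\mathrm{vol}(R)$ exceeds one. Lemma 3.3 (iii) reads $\nu_j=c\sum_\sigma\mathrm{vol}(\sigma)U_{\Psi(\sigma)}$, where $\sigma$ runs over the cells of $R$. The map $\Psi$ is affine and injective on each cell, so

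$$\nu_{j+1}=\sum_\sigma\mathrm{vol}(\sigma)\Bigl(c\,U_{\Psi(\sigma)}-U_{\Psi(\sigma)}\big|_{\Psi(\sigma\cap D)}\Bigr). \tag{3.2}$$

The set $\Psi(\sigma\cap D)$ is the intersection of $\Psi(\sigma)$ with $m$ halfspaces. By Lemma 3.4, each summand in (3.2) is a connected mixture that has $\Psi(\sigma)$ as a block. The simplices $\Psi(\sigma)$ are exactly the blocks of $\nu_j$, and these are connected. Thus $\nu_{j+1}$ satisfies the hypothesis, with

$$N_{j+1}\le\Gamma N_j,\qquad \Gamma:=8d\,2^{dm+1}.$$

Finally, apply Lemma 3.3 to $\nu_r$ on $R(1,0)=S(1)$. This shell lies entirely in $D$, and its volume is $|\nu_r|$. The image of its volume measure is therefore exactly $\nu_r$. By (3.1), $\Psi_*(\mathrm{vol}|_D)=\nu_0$.

The successive staircases form one staircase, with at most $8d\sum_{j=0}^rN_j\le16d\,\Gamma^rM$ steps. Each step, and the tip, is mapped affinely into a simplex of $\mathcal T$. Lemma 3.1 therefore applies to $G\circ\Psi$ on $S(t_0)\supset D$. □

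## 4 Approximation with the exact distribution

This section proves Theorem 2.2. We approximate $G$ outside a small corner while keeping the output density strictly below the target density. The corner then supplies the difference.

Two known results are used.

* If a scalar network has no atoms under the uniform distribution on a $d$-polytope, its output density is piecewise polynomial of degree at most $d-1$ (Abbas-Turki et al. (2023), Theorem 2.1).
* Let $d\ge2$. If a compactly supported continuous function on $\mathbb R^d$ has integral zero over every hyperplane that misses a given compact convex set, then it vanishes outside that set (the support theorem, Helgason (1999), Chapter I, §2).

**Notation 4.1** Let $D=[0,1]^d$, let $I:=G(D)$, and let $\rho$ be the density of $G(Z)$. A function on the interval $I$ is *admissible* if it is piecewise polynomial of degree at most $d-1$ and both of its one-sided limits are positive at every interior point of $I$.

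**Lemma 4.1** (i) *The density $\rho$ is admissible.*

(ii) *For every interior point $y_0$ of $I$, each admissible function is the density of a connected mixture with port $(y_0,\dots,y_0)$.*

**Proof.** (i) Given an interior point $y$, triangulate $D$ so that $G-y$ is affine and does not change sign on each simplex. It vanishes identically on no $d$-simplex, and both signs occur. Hence two simplices of opposite signs share a facet, on which $G=y$. Suppose that $G=y'$ at the remaining vertex of one of them. That simplex contributes a positive multiple of $|u-y'|^{d-1}$ to $\rho(u)$, for $u$ between $y$ and $y'$. The two simplices thus make both limits at $y$ positive.

(ii) Cut $I$ at $y_0$, at the breakpoints, and at the real parts of all complex roots of the polynomial pieces. On a resulting interval $[u,v]$, put $\alpha:=(v-y)/(v-u)$ and $\beta:=1-\alpha$. The function is a positive multiple of a product of factors

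$$c\alpha+c'\beta\qquad\text{and}\qquad(c\alpha+c'\beta)^2+e(\alpha+\beta)^2,\qquad c,c'\ge0,\ e>0 .$$

Factors $\alpha+\beta=1$ bring the total degree to $d-1$. In each factor the positive coefficients are consecutive and the others vanish. The product is therefore

$$\sum_{j=j_0}^{j_1}w_j\,\alpha^{d-1-j}\beta^j,\qquad\text{with all }w_j>0 .$$

By admissibility, $j_0=0$ if $u$ is interior to $I$, and $j_1=d-1$ if $v$ is.

Up to a constant, the $j$-th monomial is the Beta density of $U_T$, where $T$ consists of $d-j$ copies of $u$ and $j+1$ copies of $v$. Consecutive values of $j$ give adjacent blocks. At each interior cut point $y$, the last block on the left and the first block on the right share the port $(y,\dots,y)$. □

**Lemma 4.2** *Let $d\ge2$, $0<\delta<1$ and $S:=S(\delta)$. A continuous function $f$ on $D$ that equals a constant $y_0$ on $S$ is a uniform limit of shallow functions equal to $y_0$ on $S$.*

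**Proof.** Let $\mu$ be a finite signed measure on $D$ that annihilates $\ell^+$ for every affine $\ell$ with $\ell\le0$ on $S$. Fix a unit vector $u$, and differentiate $\int(\langle u,x\rangle-t)^+d\mu$ twice in $t$, in the sense of distributions. This shows that the image of $\mu$ under $\langle u,\cdot\rangle$ vanishes to the right of $\max_S\langle u,\cdot\rangle$.

Convolve $\mu$ with a smooth mollifier supported in the ball of radius $r$. The result has integral zero over every hyperplane that misses the closed $r$-neighborhood of $S$. By the support theorem, it vanishes outside this neighborhood. Letting $r\to0$ shows that $\mu$ is supported in $S$, so $\mu$ annihilates $f-y_0$. The Hahn–Banach theorem gives the claim. □

**Proof of Theorem 2.2.** For $d=1$ take $H=G$. Let $d\ge2$, let $S=S(\delta)$ with $\delta$ small, and let $D':=D\setminus S$.

*Part 1. A continuous approximation.* By Lemma 4.1 (i), we can approximate $\rho$ from below and rescale to obtain a continuous function $\theta$ with

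$$\int\theta=\mathrm{vol}(D'),\qquad\theta\le c\rho\ \text{ for some }c<1 .$$

We take $\theta$ positive on an open interval $J$ and zero elsewhere, where $\bar J$ lies in the interior of $I$.

Let $\tilde G(x):=G\bigl((1-\delta/h(x))^+x\bigr)$, with $\tilde G(0):=G(0)$. This function is continuous and is constant on $S$. It tends uniformly to $G$ as $\delta\to0$. It has no atoms on $D'$, since the inner map is a diffeomorphism on $\{h>\delta\}$.

Let $F$ be the distribution function of $\tilde G$ under the uniform distribution on $D'$. Let $q:[0,1]\to\bar J$ be the quantile function of $\theta/\mathrm{vol}(D')$. Then $f:=q\circ F\circ\tilde G$ is continuous, equals a constant $y_0\in\bar J$ on $S$, and $f_*(\mathrm{vol}|_{D'})$ has density $\theta$.

On $D'$, the pair $(\tilde G,f)$ is the quantile coupling of two distributions on $I$. Both converge weakly to the distribution of $G(Z)$ as $\delta\to0$; for the second, note that $\|\rho-\theta\|_1=\mathrm{vol}(S)$. Hence $\|f-G\|_{L^2(D)}\to0$. We now fix $\delta$.

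*Part 2. A shallow approximation with controlled density.* There are a compact neighborhood $J'$ of $\bar J$ in the interior of $I$ and a constant $\kappa>0$ with $\rho-\theta\ge\kappa$ on $J'$. Choose $\eta>0$ so small that $J'$ contains the $2\eta$-neighborhood of $J$, and that $\theta$ oscillates by less than $\kappa/2$ on intervals of length $3\eta$.

Let $0<\xi<\eta/2$. Lemma 4.2 gives a shallow $H_0$, equal to $y_0$ on $S$, with $\|H_0-f\|_\infty\le\xi$. Let $\Lambda$ be its Lipschitz constant. For $N>2\Lambda/\eta$, define

$$\zeta_N(u):=\mathrm{dist}(Nu,2\mathbb Z),\qquad H_1:=H_0+\eta\,\zeta_N\bigl((h-\delta)^+\bigr). \tag{4.1}$$

The function $H_1$ is shallow on $D$, equals $y_0$ on $S$, and takes its values in $J'$.

A line parallel to $e_1$ meets $D'$ in a segment. The kinks of the last term in (4.1) divide this segment into pieces of length $1/N$ and at most two shorter pieces. On each piece $H_1$ is monotone, with slope at least $\eta N-\Lambda$ in absolute value. If $H_1$ takes the value $y$ on a piece, then $f\in[y-\eta-\xi',\,y+\xi']$ on that whole piece, where $\xi':=\xi+\Lambda/N<\eta$.

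Counting these pieces and integrating over the other coordinates, we find that $(H_1)_*(\mathrm{vol}|_{D'})$ has a density $\omega$ satisfying

$$\omega(y)\le\frac{2+N\int_{y-\eta-\xi'}^{y+\xi'}\theta}{\eta N-\Lambda}\le\frac{2+N(\eta+2\xi')\bigl(\theta(y)+\kappa/2\bigr)}{\eta N-\Lambda}.$$

Since $\theta$ is bounded, taking $\xi$ small and then $N$ large gives $\omega\le\theta+3\kappa/4$.

*Part 3. The exact correction.* The density $\omega$ is piecewise polynomial of degree at most $d-1$, and it vanishes outside $J'$. Thus $\rho-\omega$ is admissible, and its integral is $\mathrm{vol}(S)$. Lemmas 4.1 (ii) and 3.3 give a map $\Phi:S\to I$, equal to $y_0$ on $B(\delta)$, such that $\Phi_*(\mathrm{vol}|_S)$ has density $\rho-\omega$.

Apply Lemma 3.1 to $\Phi-y_0$. Its first affine piece vanishes on $B(\delta)$, so

$$\Phi-y_0=\sum_{j=0}^nc_j\,\ell_{s^j}^+\quad\text{on }S,\qquad s^0=(\delta,\dots,\delta).$$

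The right side vanishes on $D'$. Adding it to $H_1$ gives a shallow function $H$ that equals $H_1$ on $D'$ and $\Phi$ on $S$. Its output density is $\omega+(\rho-\omega)=\rho$. Moreover,

$$\|H-G\|_2\le\|f-G\|_2+\xi+\eta+\mathrm{length}(I)\sqrt{\mathrm{vol}(S)},$$

which is as small as desired when first $\delta$ and then $\eta$ are small. □

## 5 Limits of shallow networks

Both parts of Theorem 2.3 follow from one observation. If a function and its absolute value are both shallow, then the function changes sign only along entire hyperplanes.

Let $\Omega$ be open and convex. In (2.1), we may merge terms with the same crease and absorb into $A$ the terms whose crease misses $\Omega$. We do so throughout this section.

**Lemma 5.1** *Let $\psi=A+\sum_i\alpha_i\ell_i^+$ and $\chi=A'+\sum_i\beta_i\ell_i^+$ be scalar functions with $\chi=|\psi|$ on $\Omega$. Suppose that $\Omega\cap\{\psi=0\}$ is a null set. Call the $i$-th crease* nodal *if $|\alpha_i|\ne|\beta_i|$. Then $\psi$ vanishes on the intersection of $\Omega$ with every nodal crease. Moreover, $\psi$ does not change sign on any region into which the nodal creases cut $\Omega$.*

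**Proof.** Take a point of $\Omega$ that lies on the $i$-th crease and on no other. If $\psi\ne0$ there, then $\chi=\pm\psi$ nearby, so $\beta_i=\pm\alpha_i$. Points lying on no other crease are dense in the crease, which proves the first claim.

Suppose that $\psi(x)<0<\psi(x')$ for two points of one region. The zero set of $\psi$ in $\Omega$ is null, so it lies in finitely many hyperplanes. After a perturbation, the segment $[x,x']$ contains finitely many zeros and crosses the creases transversally, one at a time.

At one of these zeros, $\psi$ passes from negative to positive, with one-sided slopes $p_-,p_+>0$. The slope of $\psi$ jumps there by $p_+-p_-$. The slope of $\chi$ jumps by $p_++p_-$, which is larger in absolute value. This zero therefore lies on a nodal crease, although the segment stays in one convex region. □

**Proof of Theorem 2.3.** (i) Put $q_l:=\lfloor(d_l-1)/d\rfloor\ge d_l/(2d)$, $Q:=q_1\cdots q_{L-2}$ and $N:=\lfloor Q/2\rfloor+1$. With $\zeta$ as in (4.1), define

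$$\lambda(x):=\frac Q2\sum_{i=1}^dN^{i-1}x_i,\qquad\phi(x):=\sum_{i=1}^d\zeta_Q(x_i)-\frac{N^{1-d}}2,\qquad G:=(\lambda,\phi,|\phi|).$$

We have $\zeta_q\circ\zeta_{q'}=\zeta_{qq'}$, and $q$ neurons compute $\zeta_q$ on $[0,1]$. One further neuron in each layer carries $\lambda$. Three neurons in the last hidden layer give $\lambda$, $\phi$ and $|\phi|$. Hence $G$ has the required architecture on the cube.

At the points with coordinates $x_i=2j_i/Q$, $0\le j_i<N$, we have $\phi<0$, and $\lambda$ takes each of the values $0,\dots,N^d-1$. Wherever $\phi\le0$, the distance from $\lambda$ to the integers is at most $1/4$.

Let $H=(\hat\lambda,\psi,\chi)$ be as in the statement, and let $\Omega$ be the open convex set on which $X$ has positive density. By continuity, $H(\Omega)\subset G([0,1]^d)$. Hence $\chi=|\psi|$ on $\Omega$, and

$$\psi\le0\ \Longrightarrow\ \mathrm{dist}(\hat\lambda,\mathbb Z)\le1/4. \tag{5.1}$$

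Since $P(\phi(Z)=0)=0$, Lemma 5.1 applies.

Fix $j\in\{0,\dots,N^d-1\}$. The event $\{\psi<0,\ |\hat\lambda-j|<1/2\}$ has positive probability, so it meets some region $C$ cut out by the nodal creases. Then $\psi\le0$ on $\bar C\cap\Omega$. By (5.1) and connectedness, $|\hat\lambda-j|\le1/4$ there.

The function $\psi$ also takes positive values, so $C\ne\Omega$, and $\bar C\cap\Omega$ meets a nodal crease $\Pi_j$. On the connected set $\Pi_j\cap\Omega$ we have $\psi=0$. By (5.1) again, $|\hat\lambda-j|\le1/4$ on all of it. The creases $\Pi_j$ are therefore distinct. There are $N^d\ge(Q/2)^d$ of them, which gives (2.3).

(ii) By an affine change of variables, we may take the ball to be $\mathbb B:=\{\|x\|_2\le2\}$. Let $\phi(x):=\|x\|_1-1$ and $G(x):=(x,\phi(x),|\phi(x)|)$. Both $z$ and $|z|$ are linear combinations of $a(z)$ and $a(-z)$, so $G$ is a network with two hidden layers.

Suppose that a shallow $H=(\Psi,\psi,\chi)$ has the same output distribution. As in (i), $\psi=\phi\circ\Psi$ and $\chi=|\psi|$ on the support of $X$, and Lemma 5.1 applies to the interior of this support. Since $\psi$ takes both signs, there is a nodal crease $\Pi$, and

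$$\|\Psi\|_1=1\quad\text{on }\Pi\cap\operatorname{supp}X. \tag{5.2}$$

Let $C_j$ be the regions cut out by all the creases that have positive probability. Let $A_j$ be the affine piece of $\Psi$ on $C_j$. Each $A_j$ is invertible, because $\Psi(X)$ has a density.

In the Gaussian case it follows that $\|\Psi(x)\|\to\infty$ as $\|x\|\to\infty$. This contradicts (5.2), because $\Pi$ is unbounded.

In the case of the ball, the equality of distributions gives

$$\mathbf 1_{\mathbb B}=\sum_j|\det A_j|^{-1}\,\mathbf 1_{A_j(C_j)}\,\mathbf 1_{A_j(\mathbb B)}\quad\text{almost everywhere.} \tag{5.3}$$

The crease $\Pi$ meets the sphere $\partial\mathbb B$. By (5.2) and continuity, $\Psi$ maps an open patch of the sphere into the interior of $\mathbb B$. After shrinking, the patch lies in the interior of one region $C_i$, and its image is a patch of the ellipsoid $E:=A_i(\partial\mathbb B)$.

A hyperplane, or an ellipsoid other than $E$, meets $E$ in a nowhere dense subset of $E$. We can therefore choose a point $y$ of the image patch that lies on the boundary of no $A_j(C_j)$, and on no $A_j(\partial\mathbb B)$ other than $E$. Near $y$, each term of the sum in (5.3) is either constant or a positive multiple of the indicator of the solid ellipsoid bounded by $E$. The $i$-th term is of the second kind. The sum thus jumps across $E$, whereas the left side equals one near $y$. This is a contradiction. □

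## 6 Numerical example

Let $Z$ be uniform on $[0,1]^3$ and $G(z):=\max\{z_1,z_2,z_3\}$. The output distribution function is $y^3$ on $[0,1]$. The function $G$ is not shallow, since it bends along three half-planes. In this dimension the cube can be folded directly onto a simplex, without the subtractions of Section 3.2.

**Part 1. The creases.** With $h=z_1+z_2+z_3$, put

$$\beta_0:=1-h/2,\qquad\beta_i:=h/2-z_i\quad(i=1,2,3).$$

These are the barycentric coordinates of the tetrahedron with vertices $(0,0,0)$, $(0,1,1)$, $(1,0,1)$ and $(1,1,0)$. The four planes $\{\beta_i=0\}$ cut the cube into this tetrahedron and four corner tetrahedra.

**Part 2. The folding map.** For $i=0,\dots,3$, put

$$\Psi_i:=\beta_i+4(-\beta_i)^+-\sum_{j=0}^3(-\beta_j)^+ .$$

At the apex of the $i$-th corner, $\beta_i=-1/2$ and the other three coordinates equal $1/2$. There $\Psi$ is the $i$-th unit vector. Thus $\Psi$ maps each of the five tetrahedra affinely onto the standard simplex in $\mathbb R^4$, and $\Psi(Z)$ is uniform on that simplex.

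**Part 3. The shallow network.** The first three partial sums of $\Psi(Z)$ have the joint distribution of the order statistics of $Z$, so four creases reproduce the distribution of a sorting network. Likewise,

$$H(z):=1-\Psi_0(z)=\frac12\Bigl(h-3(h-2)^++\sum_{i=1}^3(2z_i-h)^+\Bigr)$$

satisfies $P(H(Z)\le y)=y^3$ for $0\le y\le1$.

## A Triangulations

**Property A.1** *Suppose that $D_0$ has a triangulation with $M_0$ simplices of dimension $d$. Then it has one with at most $M_0\prod_{l=1}^{L-1}(2(d_l+d+1))^d$ such simplices, on each of which $G_L$ is affine.*

**Proof.** Suppose that $G_{l-1}$ is affine on each simplex of a triangulation. The signs of the coordinates of $W_lG_{l-1}+b_l$ cut this triangulation into a polytopal complex. The map $G_l$ is affine on each simplex of the barycentric subdivision of that complex.

Inside one old simplex, the new $d$-simplices correspond to flags $F_0\subset\dots\subset F_d$, with $\dim F_j=j$, of faces of an arrangement of at most $d_l+d+1$ hyperplanes. For each $j\ge1$, record a hyperplane that contains $F_{j-1}$ but not $F_j$, and the side of it on which $F_j$ lies. The recorded hyperplanes determine the affine hulls of all the $F_j$. The sides then determine $F_1,\dots,F_d$ in turn. Hence there are at most $(2(d_l+d+1))^d$ flags. Induction on $l$ completes the proof. □

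**Property A.2** *For $d\ge4$, the cube cannot be cut into simplices by hyperplanes that do not meet in its interior.*

**Proof.** Each cut would be an entire facet of a cell, hence a $(d-1)$-simplex. Its $d$ facets lie in distinct facets of the cube. They meet pairwise, so no two of these cube facets are opposite. Up to a symmetry of the cube, the cut is therefore $B(s)$ with $s\in(0,1]^d$. It strictly separates exactly one vertex of the cube from the center.

The cell containing the center has $d+1$ facets, so it loses at most $d+1$ vertices of the cube. It then has at least $2^d-d-1>d+1$ vertices, and is not a simplex. □
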